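# What Does the Average Oracle Say? A Short Proof of the Amplitude Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many noisy comparisons does it take to answer a question about an unknown objective? The amplitude law of Anonymous (2026) bounds this number from below by the inverse square of a distance between instances. Its proof uses a coupling, the chain rule for relative entropy, and the inequalities of Bretagnolle–Huber and Fano. We prove the whole law with none of these. Taylor's formula and Cauchy–Schwarz compare two oracles with the oracle halfway between them. That one comparison gives both the two-point and the many-point bound, stronger by factors of at least two and three. Averaging $2n$ oracles in place of two also gives an adaptive lower bound for gradient verification, which a simple nonadaptive test matches. Verification at a known scale and amplitude $a$ therefore costs $\Theta(\max\{1,n/a^2\}\ln(1/\delta))$ comparisons, which settles the dependence on dimension left open in that paper.

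> *"It seems to me that the notion of convex function is about as fundamental as these: positive function, increasing function."*
> J. L. W. V. Jensen (1906), translated from the French

## 1 Introduction

An optimizer that learns from preferences has no access to the values of its objective $f\colon\mathbb R^n\to\mathbb R$. It submits two points and receives one noisy vote. In the model of Bradley & Terry (1952), the vote $B\in\{-1,+1\}$ on the pair $(x,y)$ has the law

$$\mathbb P(B=b)=\sigma\big(b\,\beta(f(x)-f(y))\big),\qquad \sigma(s)=\frac1{1+e^{-s}},\quad \beta>0. \tag{1.1}$$

Which questions about $f$ can such votes settle, and at what cost? The main theorem of Anonymous (2026, Theorem 2.7), the *amplitude law*, gives three limits. Instances at distance zero cannot be told apart. Separating two instances at distance $a$ takes at least order $\ln(1/\delta)/a^2$ votes. Identifying one of $M$ instances within distance $a$ of each other takes at least order $(\ln M)/a^2$ votes. The original proof brings a different tool to each statement.

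**One average.** Fix the algorithm's coins and a string of answers. The queries are then fixed too, however adaptive the algorithm is, and the probability of the string is a product of logistic factors. Since $(\ln\sigma)''\ge-1/4$, this product is nearly log-convex in the logits. Summing over strings preserves the property (Lemma 2.2). What remains is to choose the oracles to average, and these need not come from any objective.

- *Two points have a midpoint* (Section 2). The midpoint oracle must lead to some answer, so the two instances cannot lead to opposite answers too reliably.
- *Many points have a center* (Section 2). Some label is rare at the center. The instance with that label is the midpoint of the center and a reflected oracle, so the same inequality applies.
- *Coordinates average to zero* (Section 3). Objectives with gradients $\pm2\varepsilon e_i$ at the origin can average to the zero function with mean square of order $1/n$. This forces a factor $n$ on every verifier.

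**Relation to prior work.** The formulation, the law, and the pair of objectives in Step 2 of Appendix B.2 are due to Anonymous (2026). Our verifier also keeps that paper's symmetric random probes and its shrinking radius at large $\beta$.

The closest precedent for our method is the use of Jensen's inequality at each leaf of a decision tree in quantum learning (Chen et al., 2021; Huang et al., 2022). The quadratic bound on the logistic log-likelihood is standard (Böhning & Lindsay, 1988). Our two-point argument ends with the usual Hellinger-affinity calculation (Tsybakov, 2009, Chapter 2). Comparison with a reference law is a known substitute for Fano's inequality (Guntuboyina, 2011; Venkataramanan & Johnson, 2018). That route requires a divergence bound for adaptive transcripts, followed by a testing inequality. Here the reflection makes both unnecessary.

Averaging over a hidden coordinate is familiar from bandits and adaptive sensing (Auer et al., 2002; Castro, 2014). Poincaré inequalities control randomized finite differences in Akhavan et al. (2022), and Loginov et al. (2026) apply one to the odd remainder, as we do. Estimating the whole gradient from comparisons costs order $n^2\varepsilon^{-4}$ (Chen, Scheinberg & Xiong, 2026), and Chayti et al. (2026) prove a lower bound quadratic in $n$ for search. Those tasks differ from testing the norm.

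Table 1: The two treatments compared. Here $R=L^2/(\beta^2\varepsilon^4)$, and the success probability is $2/3$ unless $\delta$ appears.

| Statement | Tools in Anonymous (2026) | Bound there | Bound here |
|---|---|---|---|
| Silence | coupling, induction | impossible | impossible |
| Two points | KL bound, chain rule, Bretagnolle–Huber | $2\ln(9/8)/a^2$ | $4\ln(9/8)/a^2$ |
| Two points, $\delta\le1/16$ | the same | $\ln(1/\delta)/a^2$ | $2\ln(1/\delta)/a^2$ |
| Many points | KL bound, chain rule, convexity of KL, Fano | $(\frac43\ln M-2\ln2)/a^2$ | $4\ln(4M/9)/a^2$ |
| Verification, lower | $\chi^2$ mixture, log-Sobolev, spherical chaos | $(n-1)R/54$, nonadaptive, $R\ge64^2$ | $nR/13$, adaptive, all $R$ |
| Verification, upper | clipped inverse link, median of means | $O(\max\{1,n^2R\})$ | $O(\max\{1,nR\})$ |

## 2 Oracles and their averages

**Notation.** A *query* is a pair $q=(x,y)\in\mathbb R^n\times\mathbb R^n$, and an *instance* is a pair $I=(\beta,f)$. Norms are Euclidean. Objectives, decision rules and sets of outputs are measurable.

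**Definition 2.1 (Logit table).** A *table* is a measurable real function $u$ on queries. Its oracle answers $q$ with $b\in\{-1,+1\}$ with probability $\sigma(b\,u(q))$, using fresh randomness each time. The instance $I=(\beta,f)$ has the table $u_I(x,y)=\beta(f(x)-f(y))$. The *logit distance* between instances is

$$d(I,I')=\tfrac12\sup_q|u_I(q)-u_{I'}(q)|,$$

which equals half the oscillation of $\beta f-\beta'f'$.

An algorithm draws a seed $\omega$ independently of the oracle. From the seed and the answers so far, it either selects a query or halts with an output. It has *budget* $T$ if it halts within $T$ queries whatever the answers are. It is *nonadaptive* if its queries depend on the seed alone. Any algorithm can be run against any table $u$. We write $P_u(E)$ for the probability that it halts with an output in $E$.

### 2.1 What an average predicts

**Lemma 2.2 (Averaging).** *Let $u_1,\dots,u_k$ be tables with mean $u=\frac1k\sum_iu_i$, and suppose that $\frac1k\sum_i(u_i(q)-u(q))^2\le V$ for every query $q$. For every algorithm with budget $T$ and every set $E$ of outputs,*

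$$P_u(E)\le e^{TV/8}\prod_{i=1}^kP_{u_i}(E)^{1/k}. \tag{2.1}$$

The amplitude law needs only the case $k=2$: if $|v-w|\le2r$ at every query, then

$$P_{(v+w)/2}(E)\le e^{Tr^2/8}\sqrt{P_v(E)\,P_w(E)}. \tag{2.2}$$

### 2.2 The law from a midpoint

**Definition 2.3 (Amplitude).** A *promise problem* $\mathcal P$ consists of a nonempty set $\mathcal A$ of instances to accept and a nonempty set $\mathcal R$ of instances to reject. Its *amplitude* $a(\mathcal P)$ is the infimum of $d(I,I')$ over $I\in\mathcal A$ and $I'\in\mathcal R$. It is *silent* if some such pair has distance zero.

**Theorem 2.4 (The amplitude law).** *The following hold for randomized adaptive algorithms, with the convention $1/0=\infty$.*

*(a) (Silence.) On a silent problem, no algorithm is correct with probability above $1/2$ on all instances, even if its number of queries is unbounded and depends on the answers.*

*(b) (Two points.) Let $0<\delta<1/2$. If an algorithm with budget $T$ is correct with probability at least $1-\delta$ on all instances of $\mathcal P$, then*

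$$T\ge\frac4{a(\mathcal P)^2}\,\ln\frac1{4\delta(1-\delta)}.$$

*(c) (Many points.) Let $M\ge3$, and let $I_1,\dots,I_M$ have pairwise distances at most $a$. Suppose a map $\Psi$ from outputs to $\{1,\dots,M\}$ assigns the label $j$ to each output that is correct for $I_j$. If an algorithm with budget $T$ is correct with probability at least $2/3$ on each $I_j$, then*

$$T\ge\frac4{a^2}\,\ln\frac{4M}9.$$

This contains Theorem 2.7 of Anonymous (2026) under the same hypotheses. At $\delta=1/3$, part (b) reads $T\ge4\ln(9/8)/a(\mathcal P)^2$. For $\delta\le1/16$ we have $4\delta\le\sqrt\delta$, so it gives $T\ge2\ln(1/\delta)/a(\mathcal P)^2$. Both are twice the original bounds. Part (c) is at least three times the original, because $(9/4)^4\le2^6$ gives $4\ln(4M/9)\ge3(\frac43\ln M-2\ln2)$.

Appendix A contains the entire proof of the lemma and the theorem. Part (b) places the given instances at the two ends of (2.2). Part (c) places a given instance in the middle.

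## 3 Averaging over coordinates: the cost of verification

Suppose $\beta$ is known and $\nabla f$ is $L$-Lipschitz. A *verifier* with error $\delta$ must accept when $\|\nabla f(0)\|\le\varepsilon$ and reject when $\|\nabla f(0)\|\ge2\varepsilon$, each with probability at least $1-\delta$.

**Theorem 3.1 (Verification with known $\beta$).** *Let $n\ge1$, $\beta,\varepsilon,L>0$ and $0<\delta<1/2$, and put $R=L^2/(\beta^2\varepsilon^4)$.*

*(i) (Upper bound.) Some nonadaptive verifier with error $\delta$ has budget at most $C\max\{1,nR\}\ln(1/\delta)$, where $C$ is an absolute constant.*

*(ii) (Lower bounds.) The budget of any verifier with error $\delta$, adaptive or not, satisfies*

$$T\ge\max\Big\{\frac{nR}9\ln\frac{1-\delta}\delta,\quad 64R\ln\frac1{4\delta(1-\delta)},\quad \log_2\frac{1-\delta}\delta\Big\}.$$

*Hence for $\delta\le1/3$ the optimal budget is $\Theta(\max\{1,nR\}\ln(1/\delta))$.*

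This implies Theorems 4.1 and 4.2 of Anonymous (2026). Their saturation condition $\beta\ge2nL/\varepsilon^2$ is $n^2R\le1/4$. The factor $\max\{1,nR\}$ equals $1$ in that range and is at most $4n^2R$ outside it. At $\delta=1/3$, the first term in (ii) exceeds $nR/13$. That paper computes the amplitude of this problem as $a=\beta\varepsilon^2/(4L)$, so $R=1/(16a^2)$.

**Why the bounds meet.** Along a random unit direction, the gradient signal is about $\varepsilon/\sqrt n$. A worst-case Taylor bound then restricts the probe distance to order $\varepsilon/(L\sqrt n)$. But the remainder of a symmetric difference is an odd function with a small gradient, so it too is typically $\sqrt n$ times smaller than its worst-case bound. The verifier can therefore probe at distance of order $\varepsilon/L$, which saves a factor $n$ in repetitions.

## 4 Discussion and conclusion

The amplitude law follows from a curvature bound on $\ln\sigma$, applied to one answer string at a time. Adaptivity needs no separate argument, because the inequality holds for every string before any expectation is taken.

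We have not reproved the amplitude computations of Anonymous (2026) for search, unknown scale or value margins. Any lower bound deduced from them through the law inherits the constants of Theorem 2.4. Theorem 3.1 concerns a known scale and the gap ratio $2$. It does not determine the joint dependence on dimension and scale uncertainty.

**AI use statement.** The arguments and the text were produced by an AI model. They have not been machine-checked.

**Reproducibility statement.** All proofs appear below. Appendix B.1 uses two values from the normal table and one value of $\tanh'$.

## References

A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910, 2022.

Anonymous. How loud is a gradient? An amplitude law for noisy comparisons. Manuscript under review for ICLR 2027, 2026.

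P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

D. Böhning and B. G. Lindsay. Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, 40, 1988.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 39, 1952.

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, 2014. arXiv:1206.0648.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

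S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. In *FOCS*, 2021.

A. Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Transactions on Information Theory*, 57, 2011. arXiv:1002.0042.

H.-Y. Huang et al. Quantum advantage in learning from experiments. *Science*, 376, 2022. arXiv:2112.00778.

J. L. W. V. Jensen. Sur les fonctions convexes et les inégalités entre les valeurs moyennes. *Acta Mathematica*, 30, 1906.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Venkataramanan and O. Johnson. A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electronic Journal of Statistics*, 12, 2018. arXiv:1706.04410.

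## Roadmap to the appendix

Appendix A proves the amplitude law from first principles. Appendix B proves the verification theorem and is not needed for the law.

## A Proof of the amplitude law

Fix a seed $\omega$. Call a finite answer string $b=(b_1,\dots,b_\ell)$ a *leaf* if the algorithm halts after receiving exactly these answers. The pair $(\omega,b)$ determines the queries $q_1,\dots,q_\ell$ and the output, without reference to the table. Therefore, with or without a budget,

$$P_u(E)=\mathbb E_\omega\sum_{\substack{\text{leaves }b\text{ with}\\ \text{output in }E}}W_u(\omega,b),\qquad W_u(\omega,b)=\prod_{t=1}^{\ell}\sigma\big(b_t\,u(q_t)\big). \tag{A.1}$$

### A.1 Proof of Lemma 2.2

**Step 1 (one leaf).** Since $(\ln\sigma)''=-\sigma(1-\sigma)\ge-1/4$, Taylor's formula gives

$$\ln\sigma(s+h)\ge\ln\sigma(s)+(\ln\sigma)'(s)\,h-h^2/8\qquad(s,h\in\mathbb R).$$

Take $s=b_tu(q_t)$ and $h=b_t(u_i(q_t)-u(q_t))$, and average over $i$. The linear term cancels, and $h^2$ averages to at most $V$. Sum over the at most $T$ queries of the leaf and exponentiate:

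$$W_u(\omega,b)\le e^{TV/8}\prod_{i=1}^kW_{u_i}(\omega,b)^{1/k}.$$

**Step 2 (all leaves).** Insert this in (A.1) and apply Hölder's inequality $\int\prod_iW_{u_i}^{1/k}\le\prod_i(\int W_{u_i})^{1/k}$, where $\int$ denotes the expectation and sum in (A.1). For $k=2$ this is Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 2.4

**(a) Equal tables.** Instances at distance zero have the same table $u$. By (A.1), success on both would require $P_u(\text{accept})>1/2$ and $P_u(\text{reject})>1/2$, which is impossible.

**(b) The midpoint.** If $a(\mathcal P)=\infty$ there is nothing to prove. Otherwise take $I\in\mathcal A$ and $I'\in\mathcal R$ at a finite distance $d$. Their acceptance probabilities $p$ and $p'$ satisfy $p-p'\ge1-2\delta$. Apply (2.2) to $u_I$ and $u_{I'}$ with $r=d$, once for acceptance and once for its complement, and add:

$$e^{-Td^2/8}\le\sqrt{pp'}+\sqrt{(1-p')(1-p)}.$$

By Cauchy–Schwarz, the square of the right side is at most

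$$(p+1-p')(p'+1-p)=1-(p-p')^2\le4\delta(1-\delta).$$

Hence $Td^2\ge4\ln\frac1{4\delta(1-\delta)}$. Take the infimum over $I$ and $I'$.

**(c) The reflection.** We may assume $a<\infty$. Write $u_j=u_{I_j}$ and $E_j=\Psi^{-1}(j)$. At each query the numbers $u_j(q)$ lie in an interval of length $2a$. So the table

$$c=\tfrac12\big(\max_ju_j+\min_ju_j\big)$$

satisfies $|u_j-c|\le a$ for all $j$. The sets $E_j$ are disjoint, so $P_c(E_j)\le1/M$ for some $j$.

For this $j$ put $w=2u_j-c$. Then $u_j$ is the midpoint of $c$ and $w$, and $|c-w|\le2a$. By (2.2) and $P_w(E_j)\le1$,

$$\frac23\le P_{u_j}(E_j)\le e^{Ta^2/8}\sqrt{P_c(E_j)\,P_w(E_j)}\le\frac{e^{Ta^2/8}}{\sqrt M}.$$

Hence $Ta^2\ge4\ln(4M/9)$.

In (b) and (c) the logarithm is positive, so $a(\mathcal P)=0$ or $a=0$ excludes every finite budget. ∎

## B Proof of the verification theorem

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$.

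### B.1 Proof of Theorem 3.1(i)

We use two textbook facts (Boucheron et al., 2013, Theorems 3.20 and 2.8).

- *Gaussian Poincaré inequality.* If $h\in C^1(\mathbb R^n)$ and $\mathbb E h(Z)^2<\infty$, then $\operatorname{Var}h(Z)\le\mathbb E\|\nabla h(Z)\|^2$.
- *Hoeffding's inequality.* The mean of $N$ independent $\{0,1\}$-valued variables exceeds its expectation by $t>0$ or more with probability at most $e^{-2Nt^2}$. The same bound holds for the lower tail.

**Step 1 (the verifier).** Set

$$s=\min\Big\{\frac{\varepsilon}{80L\sqrt n},\ \frac1{2\beta\varepsilon}\Big\},\qquad \tau=\beta\varepsilon s\le\frac12,\qquad K=\Big\lceil\frac{40000}{\tau^2}\Big\rceil,\qquad N=\lceil140\ln(1/\delta)\rceil.$$

In one round, draw $Z$, query the pair $(sZ,-sZ)$ a total of $K$ times, and let $\bar B$ be the mean answer. *Flag* the round if $|\bar B|>\tanh(3\tau/2)$. Run $N$ independent rounds, and reject exactly when more than $0.3N$ are flagged.

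This verifier is nonadaptive. Since $\tau^{-2}=\max\{6400\,nR,\,4\}$ and $\delta<1/2$, its budget $NK$ has the claimed order.

**Step 2 (the remainder).** Put $g=\nabla f(0)$ and

$$D(z)=\frac{f(sz)-f(-sz)}{2s},\qquad h(z)=D(z)-\langle g,z\rangle.$$

The function $h$ is odd, and

$$\|\nabla h(z)\|=\big\|\tfrac12\big(\nabla f(sz)+\nabla f(-sz)\big)-g\big\|\le Ls\|z\|.$$

So $h(Z)$ is square integrable with mean zero. The Poincaré inequality gives $\mathbb Eh(Z)^2\le L^2s^2n\le\varepsilon^2/6400$. By Chebyshev's inequality, $|h(Z)|\le\varepsilon/8$ except with probability at most $0.01$.

**Step 3 (the votes).** Given $Z$, each answer has mean $2\sigma(2\beta sD(Z))-1=\tanh(\tau D(Z)/\varepsilon)$ and variance at most $1$. By Chebyshev's inequality,

$$\big|\bar B-\tanh(\tau D(Z)/\varepsilon)\big|\le\tau/20$$

except with probability at most $400/(K\tau^2)\le0.01$.

**Step 4 (one round).** Suppose the bounds of Steps 2 and 3 both hold. On $[0,1]$ we have $\tanh'\ge\tanh'(1)>2/5$, so moving the argument by $\tau/8$ within this interval changes $\tanh$ by more than $\tau/20$. Since $\tanh$ is odd and increasing,

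$$\begin{aligned}
|\langle g,Z\rangle|\le5\varepsilon/4&\ \Longrightarrow\ |\bar B|\le\tanh(11\tau/8)+\tau/20<\tanh(3\tau/2),\\
|\langle g,Z\rangle|\ge7\varepsilon/4&\ \Longrightarrow\ |\bar B|\ge\tanh(13\tau/8)-\tau/20>\tanh(3\tau/2).
\end{aligned}$$

The variable $\langle g,Z\rangle$ has the law of $\|g\|Z_1$. Also $\mathbb P(|Z_1|>5/4)<0.22$ and $\mathbb P(|Z_1|\ge7/8)>0.38$. Allowing for the two exceptional events, a round is flagged with probability at most $0.24$ if $\|g\|\le\varepsilon$, and at least $0.36$ if $\|g\|\ge2\varepsilon$.

**Step 5 (all rounds).** By Hoeffding's inequality, the verifier errs with probability at most $e^{-2N(0.06)^2}\le\delta$. ∎

### B.2 Proof of Theorem 3.1(ii)

**Step 1 (the factor $n$).** Put $r=2\sqrt3\,\varepsilon/L$ and define $F=(f_1,\dots,f_n)$ by

$$f_i(x)=2\varepsilon x_i\,e^{-\|x\|^2/(2r^2)}=2\varepsilon r\,\mathbb E\big[Z_i\sin(\langle Z,x\rangle/r)\big].$$

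The second form comes from differentiating $\mathbb E\cos\langle Z,y\rangle=e^{-\|y\|^2/2}$. For every unit vector $v$, it gives

$$|v^\top\nabla^2f_i(x)\,v|\le\frac{2\varepsilon}r\,\mathbb E\big[|Z_i|\langle Z,v\rangle^2\big]\le\frac{2\sqrt3\,\varepsilon}r=L,$$

by Cauchy–Schwarz and $\mathbb E\langle Z,v\rangle^4=3$. Moreover $\nabla f_i(0)=2\varepsilon e_i$. So the $2n$ objectives $\pm f_i$ must be rejected, while their mean, the zero function, must be accepted.

Since $te^{-t}\le1/e$, we have $\|F(x)\|^2\le4\varepsilon^2r^2/e<18\varepsilon^4/L^2$ for all $x$. At any query $(x,y)$, the mean square of the $2n$ tables is therefore

$$\frac{\beta^2}n\|F(x)-F(y)\|^2\le\frac{72}{nR}.$$

Lemma 2.2 with $E=\{\text{accept}\}$ now gives $1-\delta\le e^{9T/(nR)}\,\delta$. This is the first bound.

**Step 2 (two points).** Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\max\{\varepsilon/2-L|t|,\,0\}$. The objectives $\frac32\varepsilon x_1\pm\chi(x_1)$ have $L$-Lipschitz gradients, of norms $2\varepsilon$ and $\varepsilon$ at the origin. Their logit distance is $\beta\int_{\mathbb R}\chi'=\beta\varepsilon^2/(4L)$, whose inverse square is $16R$. Theorem 2.4(b) gives the second bound.

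**Step 3 (counting leaves).** The verifier rejects $f_1$ with probability at least $1-\delta$. So, with at least that probability, its seed admits a rejecting leaf. Under the zero objective every leaf has weight at least $2^{-T}$. By (A.1), $\delta\ge P_0(\text{reject})\ge(1-\delta)2^{-T}$, which is the third bound.

Finally, for $\delta\le1/3$ we have $(1-\delta)^2\ge\delta$, so $\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta$. The first and third bounds then match part (i) up to an absolute constant. ∎
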